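# The Complexity of Counting and Sampling Markov Equivalent Chain Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain graphs generalize Bayesian networks and Markov random fields, and many different chain graphs can encode the same model. We settle the complexity of counting and sampling the members of a Markov equivalence class under the three standard interpretations. For the LWF interpretation, we give algorithms that run in time polynomial in the number of cliques, and in polynomial time on every class that contains a DAG. On every hereditary family of skeletons, the counting problem is equivalent to a weighted clique count, and in general it is #P-complete. For the AMP and MVR interpretations, both tasks are intractable even when the input is a DAG of bounded degree.

## 1 Introduction

A chain graph describes a system of random variables in which some dependencies have a direction and others are symmetric. Directed acyclic graphs (DAGs) and undirected graphs are the two extreme cases. There are three standard ways to read conditional independences from a chain graph: the LWF interpretation (Lauritzen and Wermuth 1989; Frydenberg 1990), the AMP interpretation (Andersson, Madigan, and Perlman 2001), and the multivariate regression (MVR) interpretation (Cox and Wermuth 1993). Under each of them, the independences determine the graph only up to *Markov equivalence*.

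A structure learning algorithm therefore returns an equivalence class. The size of this class measures how much the data leave undecided. It is also the factor by which a uniform prior on graphs weights the corresponding model. To average a feature over all graphs that explain the data, one needs uniform samples from the class.

For DAGs, these tasks are well understood. After a series of algorithms with exponential worst case (He, Jia, and Yu 2015; Ghassami et al. 2019; Talvitie and Koivisto 2019), Wienöbst, Bannach, and Liśkiewicz (2021) solved both in polynomial time.

For chain graphs, the structure of the classes has been studied since Frydenberg (1990). Canonical representatives are known (Volf and Studený 1999; Roverato 2005; Andersson and Perlman 2006), and the number of classes has been estimated by simulation (Sonntag and Peña 2016). An LWF class can be traversed by merging and splitting components (Studený, Roverato, and Štěpánová 2009), but it may have more than $n!$ members. To our knowledge, the complexity of computing the size of a given class has remained open under all three interpretations.

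We resolve this question and its sampling counterpart. The outcome depends on the interpretation.

| Input | LWF | AMP and MVR |
|---|---|---|
| a DAG | polynomial | #P-complete |
| bounded degree | polynomial | #P-complete |
| arbitrary | #P-complete | #P-complete |

The polynomial entries include exact uniform sampling. In the other entries, approximate counting and sampling are also intractable unless $\mathrm{NP}=\mathrm{RP}$.

Our main contribution is the *Clique-Splitting* algorithm for LWF classes. It runs in polynomial time apart from counting cliques in induced subgraphs, and we prove that this remaining work is unavoidable on every hereditary family of skeletons. For skeletons of degeneracy $d$, the run time is $2^d\,\mathrm{poly}(n)$. Under the Exponential Time Hypothesis (ETH), the factor $2^d$ cannot be replaced by $2^{o(d)}$.

The algorithm uses decomposition by clique separators (Tarjan 1985) and two techniques that Wienöbst, Bannach, and Liśkiewicz (2021) developed for DAGs. They show that the order inside a leading clique does not affect the other edges, and they prevent double counting with nested forbidden prefixes. Lemmas 3 and 7 extend these techniques to orders with ties and to graphs that are not chordal.

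Section 2 fixes notation. Section 3 reduces an LWF class to chain graphs without complexes, and Section 4 cuts these along cliques. We present the algorithm in Section 5 and the complexity results in Section 6. All proofs are given in full in the appendix.

## 2 Preliminaries

A *mixed graph* joins each pair of vertices by at most one edge, which is a *line* $u-v$ or an *arrow* $u\to v$. Its *skeleton* is obtained by turning all arrows into lines. Adjacency, connectivity, induced paths and cliques refer to the skeleton. Cliques need not be maximal and may be empty. We write $D[X]$ for the subgraph induced by $X$, and $n$ for the number of vertices of the input. A family of graphs is *hereditary* if it is closed under induced subgraphs.

A *height function* is a real function $h$ on the vertices with $h(u)=h(v)$ for every line $u-v$ and $h(u)<h(v)$ for every arrow $u\to v$. A *chain graph* is a mixed graph that has a height function. Its *chain components* are the connected components formed by its lines. The *parents* $\mathrm{pa}(\sigma)$ of a chain component $\sigma$ are the tails of the arrows into $\sigma$. A chain component without parents is a *source*.

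We write $u\preceq v$ if a path of lines and forward arrows leads from $u$ to $v$. We write $u\prec v$ if, in addition, $u$ and $v$ lie in different chain components. In that case $h(u)<h(v)$ for every height function.

A chain graph on a clique is a *weak order*, that is, an ordered partition into nonempty *blocks*. Let $F(r)$ be the number of weak orders on $r$ elements, so that $F(0),F(1),\ldots=1,1,3,13,75,\ldots$. We use the standard identities
$$F(r)=\sum_{j<r}\binom rj F(j)\quad(r\ge1),\qquad F(r)=\sum_{j\ge0}\frac{j^r}{2^{j+1}}.$$
The *weighted clique count* of an undirected graph $H$ is
$$w(H)=\sum_{Q\text{ clique of }H}F(|Q|).$$

A *complex* is an induced path $a\to b_1-\dots-b_k\leftarrow c$ with $k\ge1$. An induced path $(a,b,c)$ is a *collider* if neither of its edges is an arrow leaving $b$. A *triplex* is a collider with at least one arrow. Two chain graphs are Markov equivalent if, and only if, they have the same skeleton and

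- the same complexes, under LWF (Frydenberg 1990);
- the same triplexes, as vertex triples, under AMP (Andersson, Madigan, and Perlman 2001);
- the same colliders, as vertex triples, under MVR (Wermuth and Sadeghi 2012). Here lines are often drawn as bidirected edges.

For a chain graph $G$, we denote the sizes of its three classes by $\#\mathrm{LWF}(G)$, $\#\mathrm{AMP}(G)$ and $\#\mathrm{MVR}(G)$. The same symbols name the computational problems. Completeness for #P refers to Turing reductions.

**Example 1.** There are nine chain graphs on the path $(a,b,c)$. Under each interpretation they form two classes. The class of $a\to b\leftarrow c$ has one member under LWF, three under AMP, and four under MVR. ⋄

## 3 Largest Chain Graphs and Moral Chain Graphs

Sections 3 to 5 concern the LWF interpretation. Call a chain graph *moral* if it has no complex. Induced subgraphs of moral chain graphs are moral.

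**Lemma 1.** *The following are equivalent for a chain graph $D$:*

1. *$D$ is moral.*
2. *The parents of every chain component form a clique.*
3. *No induced path has a forward arrow that is followed, possibly later, by a backward arrow.*

*A connected moral chain graph has exactly one source $\sigma$, and $u\prec v$ for all $u\in\sigma$ and $v\notin\sigma$.*

**Definition 1.** Let $X$ be a connected vertex set of an undirected graph $H$. A *base* of $X$ is a clique $P\subsetneq X$ such that $X\setminus P$ is connected and contains a neighbor of every vertex of $P$. We write $\mathcal M(X,\emptyset)$ for the set of moral chain graphs with skeleton $H[X]$. For a nonempty base $P$, the set $\mathcal M(X,P)$ consists of those whose source is $P$.

Frydenberg (1990) proved that every LWF class contains a unique *largest chain graph* $L$: every arrow of $L$ occurs in every member of the class. For a chain component $\tau$ of $L$, let $P_\tau=\mathrm{pa}_L(\tau)$ and $X_\tau=\tau\cup P_\tau$. The *closure graph* $H_\tau$ is the skeleton of $L[X_\tau]$ with $P_\tau$ made into a clique. In this graph, $P_\tau$ is a base of $X_\tau$.

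**Proposition 1.** *The class of $L$ is in bijection with $\prod_\tau\mathcal M(X_\tau,P_\tau)$, where the factor for $\tau$ is taken in $H_\tau$. A tuple $(D_\tau)_\tau$ corresponds to the graph obtained from $L$ by replacing each $L[\tau]$ with $D_\tau[\tau]$.*

To find $L$, we use the merging operation of Roverato (2005) and Studený, Roverato, and Štěpánová (2009). A pair $(\Upsilon,\Lambda)$ of chain components is *feasible* if $K=\mathrm{pa}(\Lambda)\cap\Upsilon$ is a nonempty clique and every vertex of $\mathrm{pa}(\Lambda)\setminus\Upsilon$ has an arrow to every vertex of $K$. *Merging* the pair turns the arrows from $K$ to $\Lambda$ into lines. The next lemma is theirs, and we include a short proof.

**Lemma 2.** *Merging a feasible pair yields an equivalent chain graph. Every member of the class other than $L$ has a feasible pair. Hence $L$ can be computed in polynomial time.*

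It remains to count and sample $\mathcal M(X,P)$ in a fixed undirected graph $H$.

## 4 Counting Moral Chain Graphs with Clique Separators

We want to cut $X$ along a clique and treat the sides separately. The obstacle is that a single chain component may extend across the cut.

**Definition 2.** Let $D$ be a chain graph on $X$. A set $U$ *follows* a set $S$ if there are no $u\in U$ and $s\in S$ with $u\prec s$. A clique $K$ is a *prefix* of $D$ if $X\setminus K$ follows $K$.

Ties are allowed, so a prefix may end in the middle of a chain component. Our key lemma shows that a part which follows its neighborhood interacts with the rest through a single bit. This bit records whether the source of the part is fused with the last block of the neighborhood.

**Lemma 3.** *Let $U\subset X$ be a nonempty connected set whose neighborhood $S$ in $Y=X\setminus U$ is a nonempty clique.*

1. *For every chain graph $D$ with skeleton $H[X]$, the relations $\preceq$ of $D$ and of $D[Y]$ agree on $Y$.*
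2. *The graphs $D\in\mathcal M(X,\emptyset)$ in which $U$ follows $S$ are in bijection with*
$$\mathcal M(Y,\emptyset)\times\mathcal M(U\cup S,S)\times\{0,1\}.$$
*The first coordinate is $D[Y]$, and $D$ can be built from the triple in polynomial time.*
3. *In each such $D$, we have $s\preceq u$ for all $s\in S$ and $u\in U$.*
4. *Let $D$ be such a graph, and let $K\subseteq Y$ be a clique with $S\not\subseteq K$. Then $K$ is a prefix of $D$ if, and only if, it is a prefix of $D[Y]$. The same holds with "source" in place of "prefix".*

**Definition 3.** A *splitter* of a connected set $X$ is a clique $S\subset X$ such that $H[X\setminus S]$ has $k\ge2$ connected components $U_1,\dots,U_k$, each containing a neighbor of every vertex of $S$. Its *pieces* are the sets $X_i=U_i\cup S$. The set $X$ is *prime* if no clique disconnects it.

Every connected set that is not prime has a splitter, which can be found in polynomial time. Take any clique separator $S$ (Tarjan 1985). While some component has a neighborhood smaller than $S$, replace $S$ by that neighborhood.

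**Lemma 4.** *Let $S$ be a splitter of $X$. In every $D\in\mathcal M(X,\emptyset)$, at most one of $U_1,\dots,U_k$ fails to follow $S$.*

**Lemma 5.** *Let $S$ be a splitter and $K$ a base of $X$. Then $S\not\subseteq K$, and $K$ is a base of every piece that contains it.*

Prime sets cannot be cut, but their moral chain graphs have a simple form.

**Lemma 6.** *Let $X$ be prime. Every graph in $\mathcal M(X,\emptyset)$ arises in exactly one way by choosing a clique $Q\ne X$, choosing a weak order on $Q$, and placing $X\setminus Q$ last as a single chain component. All such choices are valid. Hence, for a base $P$,*
$$|\mathcal M(X,P)|=\begin{cases}F(|X\setminus P|)&\text{if $X$ is a clique,}\\ w(H[C])&\text{otherwise,}\end{cases}$$
*where $C$ is the set of vertices in $X\setminus P$ adjacent to all of $P$.*

**Example 2.** A cycle on four vertices is prime. Its cliques are the empty set, four vertices and four edges. Its LWF class therefore has $1+4+4\cdot3=17$ members, none of which is a DAG. ⋄

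## 5 The Clique-Splitting Algorithm

By Lemma 4, every moral chain graph can be built by starting in one piece and attaching the others with Lemma 3. A graph in which all $U_i$ follow $S$ would be built $k$ times. We count it in the first piece only, by forbidding the prefix $S$ in the other pieces.

**Definition 4.** An *instance* is a triple $(X,P,\mathcal K)$ with $\mathcal K=\{K_1,\dots,K_\ell\}$ and $\ell\ge0$, where $P=K_0\subsetneq K_1\subsetneq\dots\subsetneq K_\ell$ are bases of $X$. Let $\mathcal M(X,P,\mathcal K)$ be the set of graphs in $\mathcal M(X,P)$ that have no prefix in $\mathcal K$.

Because the forbidden prefixes are nested, they can be removed with a short sum.

**Lemma 7.** *For every instance,*
$$|\mathcal M(X,P,\mathcal K)|=|\mathcal M(X,P)|-2\sum_{j=1}^{\ell}\varphi_j\,|\mathcal M(X,K_j)|,$$
*where $\varphi_j=F(|K_j\setminus P|)-2\sum_{i=1}^{j-1}\varphi_i\,F(|K_j\setminus K_i|)$.*

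Together, Lemmas 6 and 7 solve prime instances. For the other instances, the right choice of the first piece keeps the forbidden prefixes nested.

**Proposition 2.** *Let $(X,P,\mathcal K)$ be an instance and $S$ a splitter of $X$. Number the pieces so that $K_\ell\subseteq X_1$. Let $I=\{1,\dots,k\}$ if $P\subseteq S$, and $I=\{1\}$ otherwise. Put $\mathcal K_1=\mathcal K$ and $\mathcal K_i=\{K\in\mathcal K\mid K\subseteq S\}\cup\{S\}$ for $i\ge2$. Then $(X_i,P,\mathcal K_i)$ is an instance for every $i\in I$, and*
$$|\mathcal M(X,P,\mathcal K)|=\sum_{i\in I}|\mathcal M(X_i,P,\mathcal K_i)|\prod_{j\ne i}2\,|\mathcal M(X_j,S)|.$$

*Sketch of Proof.* Assign each graph to the index $i$ for which $U_i$ fails to follow $S$, or to $i=1$ if there is none. Then detach all other $U_j$ with Lemma 3. □

Algorithm 1 evaluates this formula. The splitter is chosen as a function of $X$ alone, and all other choices are deterministic.

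```
Algorithm 1: Clique-Splitting (all calls are memoized)

function count(X, P, 𝒦)
    if X is prime:
        return the value given by Lemmas 6 and 7
    S ← splitter of X
    compute the X_i, the 𝒦_i and I as in Proposition 2
    sum ← 0
    for each i in I:
        prod ← count(X_i, P, 𝒦_i)
        for each j ≠ i:
            prod ← prod · 2 · count(X_j, S, ∅)
        sum ← sum + prod
    return sum
```

By induction on $|X|$, the algorithm returns $|\mathcal M(X,P,\mathcal K)|$.

**Example 3.** Take the cycle $1,2,3,4$ and add a vertex $5$ adjacent to $1$ and $2$. The splitter $S=\{1,2\}$ has the pieces $X_1=\{1,2,3,4\}$ and $X_2=\{1,2,5\}$.

| Instance | Value |
|---|---|
| $(X_1,\emptyset,\emptyset)$ | $17$ |
| $(X_2,S,\emptyset)$ | $1$ |
| $(X_2,\emptyset,\{S\})$ | $13-2\cdot3\cdot1=7$ |
| $(X_1,S,\emptyset)$ | $1$ |

The class of this undirected graph has $17\cdot2+7\cdot2=48$ members. ⋄

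## 6 The Complexity of #LWF, #AMP and #MVR

Repeated splitting arranges the pieces of $X$ in a *splitting tree*, whose leaves are prime.

**Proposition 3.** *Let $P$ be a base of $X$ and $r=|X\setminus P|$. The splitting tree has at most $r$ leaves, and $\mathtt{count}(X,P,\emptyset)$ makes at most $4r^2$ distinct calls. Every call $(X',P',\mathcal K')$ satisfies $X'\setminus P'\subseteq X\setminus P$.*

Only the evaluations of $w$ can therefore take more than polynomial time. They are also necessary.

**Theorem 1.** *Let $\mathcal G$ be any hereditary family of undirected graphs. Computing $\#\mathrm{LWF}$ for chain graphs with skeleton in $\mathcal G$ is equivalent, under polynomial-time Turing reductions, to computing $w$ on $\mathcal G$.*

The recursion of Proposition 2 comes from a bijection and has no negative terms, so it also yields a sampler. Recall that a graph has degeneracy at most $d$ if each nonempty subgraph has a vertex of degree at most $d$.

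**Theorem 2.** *Given an oracle for the number of cliques of each size in induced subgraphs of the skeleton, an LWF class can be counted in polynomial time and sampled exactly uniformly in expected polynomial time. Without an oracle, both tasks take (expected) time*

1. *$c\cdot\mathrm{poly}(n)$ if the skeleton has $c$ cliques, and hence $2^d\,\mathrm{poly}(n)$ if it has degeneracy $d$;*
2. *$\mathrm{poly}(n)$ if the skeleton is chordal or the class contains a DAG.*

If a small error is acceptable, only the number of maximal cliques matters.

**Theorem 3.** *Suppose the skeleton has $M$ maximal cliques. In expected time $\mathrm{poly}(n,M,1/\varepsilon)$, one can estimate $\#\mathrm{LWF}$ within a factor $1\pm\varepsilon$ with probability at least $3/4$, and sample the class within total variation distance $\varepsilon$ of uniform.*

Some restriction on the skeleton is needed for these results.

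**Theorem 4.** *The problem $\#\mathrm{LWF}$ is #P-complete, even for undirected graphs. On these graphs:*

1. *It has no algorithm with run time $2^{o(n)}$ unless ETH fails.*
2. *For every $\delta>0$, it is NP-hard to approximate within a factor $2^{n^{1-\delta}}$.*
3. *No polynomial-time sampler is within total variation distance $1/2$ of uniform unless $\mathrm{NP}=\mathrm{RP}$.*

Under the other two interpretations, neither sparsity nor the presence of a DAG helps.

**Theorem 5.** *The problems $\#\mathrm{AMP}$ and $\#\mathrm{MVR}$ are #P-complete for DAGs of maximum degree six. For DAGs of maximum degree nine, neither has a fully polynomial randomized approximation scheme (FPRAS) or a fully polynomial almost uniform sampler unless $\mathrm{NP}=\mathrm{RP}$.*

*Sketch of Proof.* We represent each vertex of a graph by an arrow that may be turned into a line. Doing so for two adjacent vertices leaves no valid height function. The members of the class thus encode independent sets. □

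## 7 Conclusion

Counting an LWF class is exactly as hard as a weighted clique count, and Clique-Splitting counts and samples efficiently for sparse models and for all DAG models. Under AMP and MVR, the same tasks are hard on inputs with both properties. Our hard instances for these two interpretations are not chordal, and we leave their complexity on chordal skeletons open.

# Appendix: Detailed Proofs

## Proofs of Section 3: Largest Chain Graphs and Moral Chain Graphs

**Proof of Lemma 1.** The ends of a complex are nonadjacent parents of one chain component. Conversely, a shortest path between two nonadjacent parents through the component is a complex. So (1) and (2) are equivalent. An induced path has a forward arrow before a backward arrow exactly when it has such a pair with only lines in between. So (1) and (3) are equivalent.

Suppose a connected chain graph has two sources, and take an induced path from one to the other. Its first arrow points forward and its last arrow points backward, which violates (3). The final claim holds because every vertex is reachable from some source. □

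**Proof of Proposition 1.** Every member of the class has the skeleton and the arrows of $L$. It therefore arises by replacing each $L[\tau]$ with a chain graph $D[\tau]$ on the same skeleton. Any such replacement yields a chain graph $D$: add small multiples of height functions of the $D[\tau]$ to a height function of $L$.

Let $D_\tau$ be the chain graph on $H_\tau$ that agrees with $D$ on $\tau$ and has $P_\tau$, if nonempty, as a source. A chain component $\rho\subseteq\tau$ has the same parents in $D$ and in $D_\tau$. We must show that $D$ is equivalent to $L$ exactly when all $D_\tau$ are moral.

Suppose some $D_\tau$ is not moral. Then some $\rho\subseteq\tau$ has two parents that are nonadjacent in $H_\tau$, and one of them lies in $\tau$. A shortest path between them through $\rho$ is a complex of $D$ with an arrow inside $\tau$. It is not a complex of $L$.

Now suppose all $D_\tau$ are moral. A complex of $D$ has its interior in some $\tau$. Its ends are adjacent in $H_\tau$ but not in the skeleton, so both lie in $P_\tau$. Hence it is a complex of $L$.

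Conversely, let $a\to b_1-\dots-b_k\leftarrow c$ be a complex of $L$ with interior in $\tau$. The path $a,b_1,\dots,b_k$ is induced in $H_\tau$ and starts with a forward arrow. By Lemma 1, it has no backward arrow in $D_\tau$. The same holds for $c,b_k,\dots,b_1$. All interior edges are therefore lines, and the complex occurs in $D$. □

**Proof of Lemma 2.** Let $(\Upsilon,\Lambda)$ be feasible in $D$. In a height function of $D$, lower $\Lambda$ to the height of $\Upsilon$. The parents of $\Lambda$ outside $\Upsilon$ remain below it, because they have arrows into $K$. So the merged graph is a chain graph.

Every $k\in K$ is adjacent to all other parents of $\Lambda$. Hence no complex of $D$ uses an arrow from $K$ to $\Lambda$. Suppose a complex of the merged graph uses a new line $k-\lambda$. Follow it from $k$ through $\lambda$ until it first leaves $\Lambda$. The vertex reached lies in $\mathrm{pa}_D(\Lambda)$ and is thus adjacent to $k$, although the path is induced. So no complex of either graph uses a changed edge, and the graphs are equivalent.

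If $D\ne L$, some $D[\tau]$ has a chain component $\Lambda$ with a parent in $\tau$. By Proposition 1, $\mathrm{pa}_D(\Lambda)$ is a clique of $H_\tau$. Let $K$ be its last block in $D_\tau$. Then $K\subseteq\tau$, and the chain component containing $K$ forms a feasible pair with $\Lambda$.

Each merging reduces the number of chain components, so fewer than $n$ mergings lead to $L$. □

## Proofs of Section 4: Counting Moral Chain Graphs with Clique Separators

**Proof of Lemma 3.** (1) Consider a path of lines and forward arrows between vertices of $Y$. Each excursion through $U$ runs from some $s\in S$ to some $s'\in S$. These vertices are adjacent and satisfy $s\preceq s'$, so their edge is a line or a forward arrow. It can replace the excursion.

(2) and (3). Let $(D_1,D_2,b)$ be a triple. Let $T$ be the last block of $S$ in $D_1$. The graph $D_2[U]$ is connected and moral, so it has a unique source $\sigma$.

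Every $s\in S$ has a neighbor in $\sigma$. Otherwise, consider a shortest path from $s$ to $\sigma$ through $U$. It is induced, and in $D_2$ it begins with a forward arrow and ends with a backward arrow. This contradicts Lemma 1.

Choose height functions $h_1$ of $D_1$ and $h_2$ of $D_2[U]$, shifted so that
$$h_2(\sigma)=h_1(T)+1-b.$$
Together they define a chain graph $D$ on $H[X]$. The minimum of $h_2$ is attained exactly on $\sigma$, so $U$ follows $S$. Every edge between $S$ and $U$ is an arrow into $U$, except that for $b=1$ the edges between $T$ and $\sigma$ are lines. Since every $s\in S$ has a neighbor in $\sigma$, claim (3) holds for $D$, and $D$ determines the triple.

If $b=0$, each chain component of $D$ has the same parents as in $D_1$ or $D_2$. If $b=1$, the only change is that $\sigma$ is fused with the chain component $\Theta\supseteq T$ of $D_1$. The fused component has the parents $\mathrm{pa}_{D_1}(\Theta)\cup(S\setminus T)=\mathrm{pa}_{D_1}(\Theta)$. In both cases $D$ is moral.

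It remains to show that every moral $D$ in which $U$ follows $S$ arises in this way. Let $T$ be the last block of $S$ in $D$. Each edge between $S$ and $U$ is an arrow into $U$ or a line with an end in $T$, since any other edge would give $u\prec s$ for some $u\in U$ and $s\in S$.

Let $\sigma$ be the set of vertices of $U$ in the chain component of $T$. No line joins $\sigma$ to $U\setminus\sigma$. No arrow from $U$ enters $\sigma$, because its tail would strictly precede $T$. Hence $\sigma$ is empty or is the unique source of $D[U]$. All edges between $T$ and $\sigma$ are lines.

Every chain component of $D[U]$ other than $\sigma$ is a chain component of $D$. Its parents include all its neighbors in $S$ and form a clique. Placing $S$ as a source in front of $D[U]$ therefore gives a graph $D_2\in\mathcal M(U\cup S,S)$. The graph $D$ arises from $(D[Y],D_2,b)$, where $b=1$ exactly when $\sigma\ne\emptyset$.

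(4) Fix $s\in S\setminus K$. If $K$ is a prefix or a source of $D$, it is one of $D[Y]$.

Suppose $K$ is not a prefix of $D$, so $x\prec k$ for some $x\notin K$ and $k\in K$. If $x\in U$, then $s\preceq x\prec k$ by (3). We may therefore assume $x\in Y$. By (1), $K$ is not a prefix of $D[Y]$.

Suppose $K$ is the source of $D[Y]$. If some $t\in T$ were in $K$, then $s\preceq t$ would force $s\in K$. So $T$ and $K$ are disjoint, and all edges between $K$ and $U$ are arrows into $U$. Thus $K$ is the source of $D$. □

**Proof of Lemma 4.** Let $t$ lie in the last block of $S$. If $U_i$ and $U_j$ both fail to follow $S$, there are $u\in U_i$ and $u'\in U_j$ with $u\prec t$ and $u'\prec t$. Join a shortest path from $u$ to $t$ in $U_i\cup\{t\}$ to a shortest path from $t$ to $u'$ in $U_j\cup\{t\}$. The result is induced, as there are no edges between $U_i$ and $U_j$. Since $h(u)<h(t)>h(u')$, it has a forward arrow before $t$ and a backward arrow after $t$. This contradicts Lemma 1. □

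**Proof of Lemma 5.** If $S\subseteq K$, the connected set $X\setminus K$ lies in a single $U_j$. Any other $U_i$ is then contained in $K$ and has no neighbor in $X\setminus K$, a contradiction.

Let $K\subseteq X_i$. The set $X_i\setminus K$ contains the nonempty clique $S\setminus K$. It is connected, because a path in $X\setminus K$ that leaves $X_i$ can be shortcut inside $S\setminus K$. A vertex of $K\cap S$ is adjacent to $S\setminus K$. A vertex of $K\setminus S$ has all its neighbors in $X_i$, including one outside $K$. □

**Proof of Lemma 6.** Let $D$ be moral, and let $\rho$ be a chain component that no arrow leaves. Its neighborhood is its parent set, which is a clique $Q$. So $\rho$ is a connected component of $H[X\setminus Q]$. As $X$ is prime, $\rho=X\setminus Q$. Thus $D$ has the stated form.

Conversely, let $Q\ne X$ be a clique. Then $X\setminus Q$ is connected. Every $q\in Q$ has a neighbor in it, since otherwise $Q\setminus\{q\}$ would disconnect $X$. For any weak order on $Q$, the set $X\setminus Q$ is therefore the only chain component that no arrow leaves. So the graph determines $Q$ and its order. All parent sets lie in $Q$, so the graph is moral.

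A nonempty base $P$ is the source exactly when it is the first block of $Q$. Hence $|\mathcal M(X,P)|$ is the sum of $F(|Q\setminus P|)$ over the cliques $Q$ with $P\subseteq Q\ne X$. This gives both cases of the formula. □

## Proofs of Section 5: The Clique-Splitting Algorithm

**Proof of Lemma 7.** Classify the excluded graphs of $\mathcal M(X,P)$ by the least $j\ge1$ for which $K_j$ is a prefix. Apply Lemma 3 with $U=X\setminus K_j$ and $S=K_j$. Part (4) applies to $P,K_1,\dots,K_{j-1}$, since these are proper subsets of $S$. So class $j$ has $2\varphi_j|\mathcal M(X,K_j)|$ members, where
$$\varphi_j=|\mathcal M(K_j,P,\{K_1,\dots,K_{j-1}\})|.$$
This proves the first formula. Applying it to the clique $K_j$ in place of $X$ gives the recurrence for $\varphi_j$. □

**Proof of Proposition 2.** The clique $K_\ell$ meets at most one $U_i$, so the numbering exists. The set $S$ is a base of every piece. By Lemma 5, the triples $(X_i,P,\mathcal K_i)$ with $i\in I$ are instances, and none of $P,K_1,\dots,K_\ell$ contains $S$.

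For a moral $D$, let $i(D)$ be the index of the set $U_i$ that fails to follow $S$, or $1$ if there is none. This is well defined by Lemma 4.

Suppose $D\in\mathcal M(X,P)$ and $P\not\subseteq S$. Choose $p\in P\cap U_1$ and $s\in S\setminus P$. Then $p\prec s$ by Lemma 1, so $i(D)=1$. Hence $i(D)\in I$ for every $D\in\mathcal M(X,P)$.

Fix $i\in I$. Remove the sets $U_j$ with $j\ne i$ one at a time using Lemma 3(2). By Lemma 3(1), a removal does not change whether another set follows $S$. We obtain a bijection from the moral graphs in which all these $U_j$ follow $S$ to
$$\mathcal M(X_i,\emptyset)\times\prod_{j\ne i}\big(\mathcal M(X_j,S)\times\{0,1\}\big),$$
with first coordinate $D[X_i]$. For such a graph $D$:

- By Lemma 3(4), $D\in\mathcal M(X,P)$ exactly when $D[X_i]\in\mathcal M(X_i,P)$.
- By Lemma 3(4), a set $K\in\mathcal K$ with $K\subseteq X_i$ is a prefix of $D$ exactly when it is one of $D[X_i]$.
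- If $i=1$, then $i(D)=1$. If $i\ge2$, then $i(D)=i$ exactly when $S$ is not a prefix of $D[X_i]$.
- If $i(D)=i\ge2$, no $K\in\mathcal K$ with $K\not\subseteq S$ is a prefix of $D$. Indeed, $K$ contains some $k\in U_1$, and there are $u\in U_i$ and $s\in S$ with $u\prec s$. Lemma 3(3) gives $u\prec s\preceq k$, while $u\notin K$.

So $D$ lies in $\mathcal M(X,P,\mathcal K)$ and has $i(D)=i$ exactly when $D[X_i]\in\mathcal M(X_i,P,\mathcal K_i)$. Summing over $i\in I$ proves the formula. □

## Proofs of Section 6: The Complexity of #LWF, #AMP and #MVR

**Proof of Proposition 3.** We bound the number of leaves by induction. A prime set gives one leaf, and $r\ge1$. Otherwise, let $P\subseteq X_1$. Then $P$ is a base of $X_1$, and $S$ is a base of the other pieces. So there are at most $|X_1\setminus P|+\sum_{j\ge2}|U_j|=r$ leaves, and fewer than $2r$ nodes.

Call the initial call and the calls $(X_j,S,\emptyset)$ *fresh*. There is at most one fresh call for each node. Every other call is reached from a fresh call by descending through calls of the form $(X_i,P,\mathcal K_i)$. It is determined by that fresh call and the node reached. This gives at most $4r^2$ calls.

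For the last claim, it suffices to check that $U_j$ avoids $P$ whenever a call $(X,P,\mathcal K)$ makes the call $(X_j,S,\emptyset)$. This is clear if $P\subseteq S$. Otherwise $j\ne1$ and $P\subseteq X_1$. □

**Proof of Theorem 1.** Given a chain graph, compute $L$ by Lemma 2. Run Algorithm 1 on each $(X_\tau,P_\tau,\emptyset)$ and multiply the results, as justified by Proposition 1. By Proposition 3, there are at most $4n^2$ calls in total, and $w$ is evaluated only on subsets of some $\tau$. These avoid the edges added to the closure graph, so they induce graphs in $\mathcal G$. All numbers have polynomially many bits.

Conversely, let $H\in\mathcal G$. Since $w-1$ is additive over connected components, we may assume that $H$ is connected. If $S$ is a splitter of $X$, the cliques inside $S$ lie in all $k$ pieces, and every other clique lies in exactly one. Hence
$$w(H[X])=\sum_{i=1}^k w(H[X_i])-2(k-1)F(|S|).$$
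At a leaf $X$ of the splitting tree, $w(H[X])=2F(|X|)$ if $X$ is a clique. Otherwise $w(H[X])=\#\mathrm{LWF}(H[X])$ by Lemma 6, because the class of an undirected graph consists of the moral chain graphs on it. There are at most $n$ leaves. □

For sampling we need an additional lemma on prime instances.

**Lemma 8.** *Let $(X,P,\mathcal K)$ be an instance with $X$ prime, and let $W\subseteq X\setminus P$. Let $\Omega_W$ consist of the graphs in $\mathcal M(X,P,\mathcal K)$ whose clique $Q$ from Lemma 6 satisfies $Q\subseteq P\cup W$. Given the numbers of cliques of each size in induced subgraphs of $H[W]$, one can compute $|\Omega_W|$ in polynomial time. If $\Omega_W$ is nonempty, one can sample it uniformly in expected polynomial time.*

*Proof.* For a clique $Q\supseteq P$, let $\psi(Q)$ be the number of graphs in $\mathcal M(X,P,\mathcal K)$ with this clique. It is zero if $|Q|=|X|$. Otherwise, consider a graph with clique $Q$ and a set $K_j\in\mathcal K$:

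- If $Q\subseteq K_j$, then $K_j$ is a prefix.
- If neither set contains the other, then $K_j$ is not a prefix.
- If $K_j\subsetneq Q$, then $K_j$ is a prefix exactly when it is one of the weak order on $Q$.

Thus, if $Q\subseteq K_\ell$, then $\psi(Q)$ is $1$ for $\ell=0$ and $0$ for $\ell\ge1$. If $Q\not\subseteq K_\ell$, then $\psi(Q)=|\mathcal M(Q,P,\{K_1,\dots,K_i\})|$, where $i$ is the largest index with $K_i\subseteq Q$. By Lemmas 6 and 7, this value is computable from $|Q|$ and $i$.

For $A\subseteq B\subseteq W$, let $Z(A,B)$ be the sum of $\psi(Q)$ over the cliques with $P\cup A\subseteq Q\subseteq P\cup B$. Consider those of size $q$ that contain $K_i$. There are none unless $A\cup K_i$ is a clique inside $P\cup B$. In that case they correspond to the cliques of size $q-|A\cup K_i|$ among its common neighbors in $B$. Replacing $B$ by $B\cap K_\ell$ counts those that also lie inside $K_\ell$. Differences of these counts give the number of cliques for each size, each largest index $i$, and each answer to whether $Q\subseteq K_\ell$. So $Z(A,B)$ is computable in polynomial time.

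We have $|\Omega_W|=Z(\emptyset,W)$. By deciding the vertices of $W$ one at a time with the conditional probabilities given by $Z$, we draw $Q$ with probability proportional to $\psi(Q)$.

Next, draw uniform weak orders on $Q\setminus P$ until the resulting graph has no prefix in $\mathcal K$. Each draw is made block by block, using the recurrence for $F$. If $\ell=0$, the first draw succeeds. Otherwise there is some $z\in Q\setminus K_\ell$, and every order with first block $\{z\}$ succeeds. With $r=|Q\setminus P|$, the success probability is at least $F(r-1)/F(r)$. This is at least $1/(2r)$, because an element can be inserted into a weak order on $r-1$ elements in fewer than $2r$ ways. □

**Proof of Theorem 2.** The clique counts determine $w$, so the counting algorithm is the one from Theorem 1. To sample, treat the chain components of $L$ independently.

At a prime instance, use Lemma 8 with $W=X\setminus P$. At any other instance, choose $i\in I$ with probability proportional to its term in Proposition 2. Recursively sample from $\mathcal M(X_i,P,\mathcal K_i)$ and from $\mathcal M(X_j,S)$ for all $j\ne i$. Draw $k-1$ fair bits and apply the bijection from the proof of that proposition. By induction, the output is uniform. Each node of the splitting tree is visited once.

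For (1), list all $c$ cliques by extending them one vertex at a time, and answer each query from the list. In a degeneracy order, a nonempty clique consists of its first vertex and a subset of at most $d$ later neighbors. So $c\le1+n2^d$.

For (2), recall that a graph is chordal exactly when its vertices can be ordered so that the earlier neighbors of each vertex form a clique. If $v$ has $p_v$ earlier neighbors, there are $\sum_v\binom{p_v}{q-1}$ cliques of size $q\ge1$. This answers all queries for a chordal skeleton.

If the class contains a DAG $D$, order $X_\tau$ by listing $P_\tau$ first and then $\tau$ in a topological order of $D$. By Proposition 1, this order shows that $H_\tau$ is chordal. Prime chordal graphs are complete (Dirac 1961), so all queries concern complete graphs. □

**Proof of Theorem 3.** List the maximal cliques $C_1,\dots,C_M$ in time $M\cdot\mathrm{poly}(n)$ (Tsukiyama et al. 1977). In a prime call, $Q\setminus P$ is always a clique of the skeleton, by Proposition 3. So $\mathcal M(X,P,\mathcal K)$ is the union of the $M$ sets $\Omega_W$ with $W=C_j\cap(X\setminus P)$. Each $H[W]$ is complete, so Lemma 8 counts and samples these sets efficiently. Membership is easy to test.

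Given such access to $M$ sets, the size of their union can be estimated within a factor $e^{\pm\eta}$, with failure probability $\gamma$, using $\mathrm{poly}(M,1/\eta,\log(1/\gamma))$ operations (Karp, Luby, and Madras 1989). The union can also be sampled exactly. Choose a set with probability proportional to its size, draw an element from it, and accept if no earlier set contains the element. This takes at most $M$ trials in expectation.

Take $\eta=\varepsilon/(8n)$ and make the total failure probability over all prime calls at most $\min(1/4,\varepsilon/2)$. Expand the recursion of Proposition 2, together with the product over $\tau$, as a polynomial in the values of the prime calls. Its coefficients are nonnegative. Each term has one factor for each leaf, and so at most $n$ factors. Unless an estimate fails, the total is correct within a factor $e^{\pm\varepsilon/8}$.

Now run the sampler of Theorem 2 with the estimated values. A given graph is output with probability equal to the product of the ratios of estimated to true value over its at most $n$ prime calls, divided by the estimated total. This is within a factor $e^{\pm\varepsilon/4}$ of the uniform probability. Including the failure event, the total variation distance is at most $\varepsilon$. □

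**Proof of Theorem 4.** Equivalence can be tested by computing and comparing largest chain graphs. So $\#\mathrm{LWF}$ is in #P.

For an undirected graph $\Gamma$ and $t\ge2$, let $\Gamma_t$ arise by adding $t$ pairs of vertices, each new vertex being adjacent to all vertices except its partner. Removing a clique leaves a vertex from each of the first two pairs. These two vertices are adjacent, and every other vertex is adjacent to one of them. So $\Gamma_t$ is prime. It is not complete, and Lemma 6 gives $\#\mathrm{LWF}(\Gamma_t)=w(\Gamma_t)$.

Let $\Gamma$ have $m$ vertices, and let $C(x)=\sum_Qx^{|Q|}$ be its clique polynomial. The clique polynomial of $\Gamma_t$ is $C(x)(1+2x)^t$. Let $R$ be a random variable with $\Pr[R=j]=2^{-j-1}$ for $j\ge0$. Since $F(q)=\mathbb E[R^q]$,
$$\#\mathrm{LWF}(\Gamma_t)=\mathbb E\big[C(R)(1+2R)^t\big].$$

For $t=2,\dots,m+2$, these are $m+1$ linear equations in the coefficients of $C$, with efficiently computable integer entries. The system is nonsingular. Indeed, suppose a polynomial $p$ of degree at most $m$ makes all the expectations vanish. Writing $p$ in powers of $1+2x$ gives $\mathbb E[p(R)^2(1+2R)^2]=0$, so $p=0$.

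We can thus compute $C$ with queries on at most $3m+4$ vertices. The value $C(1)$ counts the independent sets of the complement of $\Gamma$, which is #P-hard (Greenhill 2000). The degree of $C$ is the clique number, which cannot be computed in time $2^{o(m)}$ under ETH (Impagliazzo, Paturi, and Zane 2001). This proves completeness and (1).

For (2) and (3), let $\omega$ be the clique number of $\Gamma$. Replace each vertex of $\Gamma$ by a clique of $N$ copies, and join the copies of adjacent vertices. Add two pairs as above. The resulting graph $H$ has $n=Nm+4$ vertices, and $\#\mathrm{LWF}(H)=w(H)$.

The cliques of $H$ that use copies of at most $j$ vertices of $\Gamma$ are covered by at most $2^{m+2}$ cliques of size at most $Nj+2$. They contribute at most $2^{m+3}F(Nj+2)$ to $w(H)$. Hence
$$F(N\omega+2)\le\#\mathrm{LWF}(H)\le2^{m+3}F(N\omega+2).$$
Moreover, $F(r+N)\ge N!\,F(r)\ge2^{N-1}F(r)$. The ranges for different values of $\omega$ are therefore separated by a factor of at least $2^{N-m-4}$.

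Take $N=m^a$ for a sufficiently large constant $a=a(\delta)$. For large $m$, the separation exceeds $2^{2n^{1-\delta}}$, so an approximation as in (2) determines $\omega$.

By the same bounds, the clique $Q$ of a uniform member of the class uses copies of $\omega$ vertices with probability at least $1-2^{m+4-N}$. A sampler as in (3) would find a maximum clique of $\Gamma$ with probability at least $1/3$. This implies $\mathrm{NP}=\mathrm{RP}$. □

**Proof of Theorem 5.** Both equivalence criteria can be tested in polynomial time, so both problems are in #P.

Let $\Gamma$ be an undirected graph with $m$ vertices, maximum degree $\Delta$, and no isolated vertices. We construct a DAG $G$. For each vertex $v$, it has four vertices $z_v,z'_v,x_v,y_v$ and the arrows
$$z_v\to x_v,\quad z'_v\to x_v,\quad z_v\to y_v,\quad z'_v\to y_v,\quad x_v\to y_v.$$
For each edge $uv$ of $\Gamma$, it has the *cross arrows* $x_u\to y_v$ and $x_v\to y_u$. The maximum degree of $G$ is $\Delta+3$.

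No induced path on three vertices has center $z_v$ or $z'_v$. In $G$, all those with center $y_v$ are triplexes, and so is $(z_v,x_v,z'_v)$. Every other one with center $x_v$ contains a cross arrow and is not a collider.

Let $D$ be equivalent to $G$ under AMP or MVR, and let $h$ be a height function of $D$. Since $v$ has a neighbor in $\Gamma$, every edge at $y_v$ lies in a collider with center $y_v$. So no arrow of $D$ leaves $y_v$. Together with the collider $(z_v,x_v,z'_v)$, this gives
$$h(z_v),\,h(z'_v)\le h(x_v)\le h(y_v).$$

Suppose a cross arrow becomes a line $x_v-y_u$. Under MVR, $(z_v,x_v,y_u)$ would be a new collider. Under AMP, one of $z_v,z'_v$ has an arrow into $x_v$, which would create a new triplex. So $D$ contains all cross arrows.

It follows that $D$ is determined by two pieces of data:

- the set $J$ of vertices $v$ with $h(x_v)=h(y_v)$;
- for each $v$, the subset of $\{z_v,z'_v\}$ at the height of $x_v$.

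Under AMP this subset must be proper, which leaves three choices. Under MVR there are four. The set $J$ is independent, since adjacent $u,v\in J$ would give
$$h(x_u)<h(y_v)=h(x_v)<h(y_u)=h(x_u).$$

Conversely, take any independent set $J$ and any permitted subsets. Put $h(x_v)=h(y_v)=2$ for $v\in J$. Put $h(x_v)=1$ and $h(y_v)=3$ for $v\notin J$. Give each of $z_v,z'_v$ the height $h(x_v)$ if it was chosen, and $0$ otherwise.

The resulting chain graph contains all cross arrows. Each induced three-vertex path through a cross arrow is therefore a triplex if its center is some $y_v$, and is not a collider if its center is some $x_v$. The remaining paths $(z_v,x_v,z'_v)$ and $(z_v,y_v,z'_v)$ are colliders. They are triplexes when the chosen subset is proper. So the graph is equivalent to $G$.

Writing $i(\Gamma)$ for the number of independent sets, we obtain
$$\#\mathrm{AMP}(G)=3^m\,i(\Gamma),\qquad\#\mathrm{MVR}(G)=4^m\,i(\Gamma).$$
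Furthermore, a uniform member of either class yields a uniform independent set $J$. Isolated vertices of $\Gamma$ can be handled separately, as each contributes one free bit.

Computing $i(\Gamma)$ is #P-complete for $\Delta=3$ (Greenhill 2000). For $\Delta=6$, it has no FPRAS unless $\mathrm{NP}=\mathrm{RP}$ (Sly 2010). An almost uniform sampler would give such a scheme by the standard reduction of Jerrum, Valiant, and Vazirani (1986): delete the vertices one at a time and estimate each ratio $i(\Gamma-v)/i(\Gamma)\ge1/2$ from samples. □
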